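# When Can Recurrent Networks Match Transformers at Retrieval? The Role of Depth and Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mousavi-Hosseini, Sanford, Wu and Erdogdu showed that Transformers learn $q$-sparse token regression ($q$STR) on sequences of length $N$ from $\mathrm{polylog}(N)$ samples, while a bidirectional recurrent network (RNN) needs $N^{\Omega(1)}$ samples even with exact real states. Their RNN has one recurrent layer. We show that the obstruction they identify disappears with a second layer. We construct a two-layer bidirectional ReLU RNN with polylogarithmic width and norm, and half-integer weights, that answers all $N$ retrieval queries in a prompt without padding or extra time steps. As a consequence, minimum-norm learning over weights in a fixed grid needs only $\mathrm{polylog}(N)$ samples at any sufficient width, even for multi-hop retrieval. Under the same rule, one-layer RNNs need $\tilde\Omega(N)$ samples for one hop, and single-layer Transformers need $\tilde\Omega(N)$ for two hops. The construction uses high-precision states, and we determine the tradeoff: with $p\gtrsim\log N$ bits of precision, the sample complexity of 1STR at every fixed depth $L\ge2$ is $\tilde\Theta(1+N/p)$.

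## 1 Introduction

Retrieval from the context is the standard example of a task on which attention beats recurrence [2, 3, 4, 5]. The usual proofs count the bits in a recurrent state, so they assume finite precision. Mousavi-Hosseini et al. [1] gave a statistical separation without this assumption. In their $q$STR model, each position names $q$ other positions, and its label is a function of the tokens stored there. They show that a bidirectional RNN with real states needs width or weight norm polynomial in $N$ to approximate this model. They deduce that minimum-norm learning needs $N^{\Omega(1)}$ samples, against $\mathrm{polylog}(N)$ for a Transformer.

That result concerns one recurrent layer, whereas RNNs are commonly stacked. The bit-counting arguments survive stacking, and it is natural to expect the same here. A real number can store a whole prompt, but a small ReLU network unpacks only a few of its digits per step. One lookup then takes about $N$ steps, and there are $N$ lookups to perform. This leads to our question:

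> *Does the statistical advantage of Transformers on $q$STR persist when the RNN has more than one layer?*

| Architecture | Task | Samples | Reference |
|---|---|---|---|
| One-layer RNN, any precision | 1STR | $\tilde\Omega(N)$ | Theorem 6 |
| RNN with $L\ge2$ layers, precision $p\gtrsim\log N$ | 1STR | $\tilde\Theta(1+N/p)$ | Corollary 7 |
| RNN with $L\ge2$ layers, exact states | $k$-hop $q$STR | $\tilde O(1)$ | Theorem 4 |
| Single-layer Transformer, exact arithmetic | 2-hop 1STR | $\tilde\Omega(N)$ | Theorem 6 |

*Table 1: Dependence on $N$ for minimum-norm learning over weights in a fixed grid.*

### 1.1 Our Contributions

Our main contribution is a construction. Two recurrent layers running in opposite directions can execute a parallel algorithm on $N$ processors while using only polylogarithmically many state coordinates. Since $N$ simultaneous lookups reduce to sorting, such a network solves $q$STR. We complement the construction with lower bounds showing that both the second layer and the precision are needed.

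**Theorem 1 (Informal).**

- *A two-layer RNN with exact states approximates $q$STR with width and weight norm $\mathrm{polylog}(N)$. The same holds when each pointer must be followed for $k\le N$ hops.*
- *With weights in a fixed grid, minimum-norm learning finds an accurate two-layer RNN from $\mathrm{polylog}(N)$ samples. At precision $p$, the sample complexity of 1STR is $\tilde\Theta(1+N/p)$.*
- *Under the same rule, one-layer RNNs need $\tilde\Omega(N)$ samples for one hop at every precision, and single-layer Transformers need $\tilde\Omega(N)$ samples for two hops.*

The first statement involves no learning rule. It shows that the representational lower bound of [1, Proposition 8] has no analogue at depth two. The other statements use the rule of [1] with the weights restricted to a grid, such as the half-integers. We do not determine how the rule behaves at depth two over unrestricted real weights.

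### 1.2 Related Work

**Retrieval with recurrent models.** Bhattamishra et al. [4] prove that index lookup requires width $N/p$ at precision $p$. Related bounds appear in [2, 5], and in [3] for multi-layer RNNs on multi-hop tasks. Our construction attains the order $N/p$, up to logarithms, for $N$ simultaneous lookups, and the bound covers all parameters as well as the state. Kozachinskiy et al. [6] study a single lookup and show that a constant-size RNN solves it when the index precedes the data. Comparing each token with a stored index does not scale to $N$ different queries. Arora et al. [7] solve multi-query recall with circuits of near-linear size built from sorting networks. We also use sorting, but our network has polylogarithmic size.

**Computation with real states.** The encoding of a stack as a base-four number is due to Siegelmann and Sontag [8]. Merrill et al. [9] give a recent version for ReLU transitions. These simulations spend recurrent steps in proportion to the running time of the machine, whereas we must answer at every position within the given $N$ steps. From parallel computing we borrow bitonic sorting [10] and the reduction of simultaneous reads to sorting [11].

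**Statistical separation.** With real weights, RNN classes of fixed size can have sample complexity linear in the sequence length [12, 13]. The grid lets us use Occam's razor [14] instead. Our lower bounds compare the norm needed to memorize with the norm needed to generalize, following [1, 15]. To handle exact arithmetic we use an average-case form of Kozachinskiy's VC-dimension argument for one-layer Transformers [16].

**Notation.** We write $[N]=\{1,\dots,N\}$, $\sigma(a)=\max(a,0)$, and $\operatorname{clip}(a)=\sigma(1-\sigma(1-a))$, the projection of $a$ onto $[0,1]$. The Euclidean norm of all weights and biases is $\|\Theta\|$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors. Constants may depend on the depths, on the grid, and on the constants in Assumptions 1 and 3.

## 2 Problem Setup

**Statistical Model.** A prompt consists of tokens $x_i\in\mathbb R^d$ and pointers $t_i\in[N]^q$ for $i\in[N]$.

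**Definition 2 ($k$-hop $q$STR).** Let $\pi_l(j)=t_{jl}$, and let $\pi_l^k$ be its $k$-fold iterate, where $1\le k\le N$. For a link function $g:\mathbb R^{qd}\to\mathbb R$, the labels are
$$y_j=g\big(x_{\pi_1^k(j)},\dots,x_{\pi_q^k(j)}\big),\qquad j\in[N].$$

The case $k=1$ is $q$STR. We adopt the assumptions of [1], with the hypercube encodings suggested there.

**Assumption 1.** For all $i$ and all $r\ge1$, we have $(\mathbb E\|x_i\|^r)^{1/r}\le\sqrt{C_xdr}$ and $(\mathbb E|y_i|^r)^{1/r}\le\sqrt{C_yr^s}$.

**Assumption 2.** There is a network $\hat g(x)=a_g^\top\sigma(W_gx+b_g)$ of width $m_g$, with $\|a_g\|\le r_a/\sqrt{m_g}$ and $\|(W_g,b_g)\|_F\le r_w\sqrt{m_g}$, such that $|g-\hat g|^2\le\varepsilon_{\rm 2NN}$ whenever all $q$ arguments have norm at most $r_x$.

**Assumption 3.** The encodings $\omega_1,\dots,\omega_N$ lie in $\{\pm d_e^{-1/2}\}^{d_e}$, where $d_e=O(\log N)$, and $|\langle\omega_i,\omega_j\rangle|\le1/2$ for $i\ne j$.

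**Stacked Recurrent Networks.** The input at position $i$ is $z_i=(x_i,\omega_i,\omega_{t_{i1}},\dots,\omega_{t_{iq}})$. A recurrent layer with inputs $v_1,\dots,v_N$ starts from $h_1^\rightarrow=h_N^\leftarrow=0$ and computes
$$h_{i+1}^\rightarrow=\operatorname{rd}_p\Pi_{r_h}\big(h_i^\rightarrow+f^\rightarrow(h_i^\rightarrow,v_i)\big),\qquad h_{i-1}^\leftarrow=\operatorname{rd}_p\Pi_{r_h}\big(h_i^\leftarrow+f^\leftarrow(h_i^\leftarrow,v_i)\big).$$
Here $\Pi_{r_h}$ projects onto the ball of radius $r_h$. The map $\operatorname{rd}_p$ rounds each coordinate toward zero to a multiple of $2^{-p}$, and $\operatorname{rd}_\infty$ is the identity.

There are $L$ layers. The first receives $v_i=z_i$. Each later layer receives $z_i$ and the two states of the preceding layer at position $i$. The prediction is $\hat y_j=f_y(h_j^\rightarrow,h_j^\leftarrow,z_j)$, computed from the last layer.

The transitions and the readout are ReLU networks of constant depths $L_h,L_y\ge2$, with no output bias. All hidden layers and states have dimension $w$, the width. For $L=1$ and $p=\infty$, this is the architecture of [1, Section 5.1].

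**Empirical Risk Minimization.** We observe $n$ independent prompts, each labelled at an independent uniform position $j^{(i)}$. The empirical risk is
$$\hat R_n(\Theta)=\frac1n\sum_{i=1}^n\big(\hat y^{(i)}_{j^{(i)}}-y^{(i)}_{j^{(i)}}\big)^2.$$
Fix $\gamma\in\{1/2,1/4,\dots\}$ and $\varepsilon>0$. Let $\mathcal G$ be the set of parameter vectors with entries in $\gamma\mathbb Z$. A *min-norm $\varepsilon$-ERM over the grid* is any
$$\hat\Theta\in\arg\min\Big\{\|\Theta\|:\ \Theta\in\mathcal G,\ \hat R_n(\Theta)\le\inf_{\mathcal G}\hat R_n+\varepsilon\Big\}.\tag{1}$$
The population risk is $R(\Theta)=N^{-1}\mathbb E\|\hat y-y\|^2$. When evaluating it, we truncate predictions to $[-Y,Y]$, where $Y=e\sqrt{C_y(2\log(nN))^s}$. Our lower bounds hold with or without this truncation.

## 3 Two-Layer Recurrent Networks

Throughout this section $L\ge2$, and $L_h,L_y$ are at least a sufficiently large absolute constant.

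### 3.1 Small RNNs can represent $q$STR

**Theorem 3.** *There is a constant $C$ for which the following holds under Assumptions 2 and 3. Given $\delta\in(0,1/2]$, set*
$$\Lambda=2+d+q+m_g+r_a+r_w+r_x+\varepsilon_{\rm 2NN}^{-1}+\log(N/\delta),\qquad B=\Lambda^C(1+N/p).$$
*Suppose $N\ge\Lambda^C$, $C\log(N/\delta)\le p\le\infty$, $w\ge B$ and $r_h\ge\sqrt B$. For every $k\le N$ and every distribution of prompts, there is an RNN with half-integer parameters and $\|\Theta\|^2\le B$ such that, on $k$-hop $q$STR,*
$$\mathbb P\Big(\max_i\|x_i\|\le r_x\ \text{ and }\ \max_j|\hat y_j-y_j|^2>4\varepsilon_{\rm 2NN}\Big)\le\delta .$$

**Remark.** Consider the Gaussian model with linear link used in the RNN lower bound of [1]. Fix $d$ and any $\varepsilon_{\rm 2NN}>0$, and take $p=\infty$, $\delta=1/N$, $r_h=\sqrt B$, and $r_x^2$ a large multiple of $\log N$. The width and norm are then $\mathrm{polylog}(N)$. Our readout uses only the states, so its output is always at most $\mathrm{polylog}(N)$ in magnitude. The exceptional prompts therefore contribute $o(1)$, and the untruncated risk is at most $4\varepsilon_{\rm 2NN}+o(1)$.

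The construction treats the forward sweep of one layer and the backward sweep of the next as a single machine. The machine reads the prompt, turns around at position $N$, and has about $N/2$ spare steps before it reaches the first half of the sequence. A mirror-image machine serves the second half.

The prompt is stored in $P$ lists, each made of a few stacks of height $O(N/P)$, and each stack occupies one state coordinate. By working on all lists at once, the machine performs one step of an $O(N)$-processor hypercube in $O(N/P)$ time. All $N$ lookups together take $O(\log^2N)$ hypercube steps, so a polylogarithmic $P$ makes them fit in the spare time. The answers are then popped, one per position. Increasing $P$ shortens the stacks, which trades size for precision. Appendices A.1–A.4 contain the proof.

### 3.2 Two-layer RNNs can learn $q$STR

**Theorem 4.** *Suppose Assumptions 1–3 and the conditions of Theorem 3 hold with $r_x=\sqrt{3eC_xd\log(nN)}$ and $\delta=1/(2n)$. Let $\varepsilon\ge4\varepsilon_{\rm 2NN}$. With probability at least $1-3/\sqrt n$, every solution of (1) on $k$-hop $q$STR satisfies*
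$$R(\hat\Theta)\le2\varepsilon+\sqrt{\frac{\Lambda^{O(1)}\,(1+N/p)}{n}}.$$

The proof, in Appendix A.5, uses the fact that a grid vector of small norm has few nonzero entries. Three features are worth noting.

- There is no upper limit on the width, and the learner is not told the wiring of our construction.
- For $p=\infty$, the bound depends on $N$ only through $\log N$, as does the Transformer guarantee in [1, Theorem 4]. If also $r_h=\sqrt B$, the truncation at $Y$ can be omitted.
- Our transitions expand distances, so they violate the stability constraint used for simple-$q$STR in [1, Theorem 7]. The grid takes the place of that constraint in controlling capacity.

## 4 Limitations of One Layer and of Low Precision

For lower bounds we use the Gaussian model of [1]. The dimension $d$ is fixed, $q=1$, and $g(x)=\langle u,x\rangle$ for a unit vector $u$. The tokens are standard Gaussian, the pointers are uniform on $[N]$, and all are independent.

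The single-layer Transformer of [1] has inputs $z_i=(x_i,\sqrt d\,\omega_i,\sqrt d\,\omega_{t_i})$. At position $j$, a head with matrix $W$ outputs
$$\frac{\sum_ie^{\langle z_j,Wz_i\rangle}z_i}{\sum_ie^{\langle z_j,Wz_i\rangle}}.$$
A two-layer ReLU network of width $w$ acts on the concatenated heads. We allow between $1$ and $w$ heads. We consider three settings:

- **(a)** a one-layer RNN on 1STR, with any $p\le\infty$;
- **(b)** an $L$-layer RNN on 1STR, with $p<\infty$ and $r_h\le N$;
- **(c)** a single-layer Transformer on 2-hop 1STR.

A hidden unit or state coordinate is *active* if a nonzero parameter enters or leaves it. A head is active if a nonzero weight reads its output. Let $S(\Theta)$ count the active units, coordinates and heads. On the grid,
$$S(\Theta)\le2\|\Theta\|^2/\gamma^2.\tag{2}$$

**Proposition 5.** *There is $c>0$ such that, for large $N$, every real parameter vector with $R(\Theta)<0.4$ satisfies $S(\Theta)\ge cS_*$, where*
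$$S_*=\frac N{\log N}\ \text{ in (a)},\qquad S_*=\frac N{p+\log N}\ \text{ in (b)},\qquad S_*=\frac N{\log^2N}\ \text{ in (c)}.$$

A readout can memorize $n$ labels with squared norm $O(n\log N)$. For small $n$, rule (1) therefore selects a network with too few active units to generalize.

**Theorem 6.** *Let $\varepsilon\ge\gamma^2/2$. There is $c'>0$ such that the following holds in each of (a), (b) and (c), for large $N$ and every width. If $1\le n\le c'S_*/\log N$, then with probability at least $0.9$ every solution of (1) has $R(\hat\Theta)\ge0.4$.*

Both statements are proved in Appendix B. A linear link satisfies Assumption 2 with $m_g=r_a=2$, $r_w=1$ and any $\varepsilon_{\rm 2NN}>0$. Theorems 4 and 6 thus give matching bounds.

**Corollary 7.** *Consider Gaussian 1STR with $\gamma=1/2$, $\varepsilon=1/8$ and $r_h=N$. Fix the depths as in Section 3, let the width be sufficiently large, and let $C\log N\le p\le\infty$ for a large constant $C$. The number of samples that (1) needs to reach risk below $0.4$ with probability $0.9$ is $\tilde\Theta(1+N/p)$.*

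## 5 Conclusion

The separation of [1] between Transformers and RNNs with exact states rests on a representational obstruction that is specific to one recurrent layer. For minimum-norm learning over a grid, one layer needs nearly $N$ samples at every precision. Two layers need $\tilde\Theta(1+N/p)$, and no larger constant depth improves this order. With exact states, two-layer RNNs match the polylogarithmic sample complexity of Transformers on $q$STR and outperform single-layer Transformers on two hops. At logarithmic precision, nearly $N$ samples remain necessary at every constant depth. The behavior of two layers under unrestricted real weights, or under gradient-based training, remains open.

## A Details of Section 3

We simulate stack machines by ReLU networks, simulate hypercube programs by stack machines, and write retrieval as a hypercube program. We then assemble the RNN.

Every Boolean circuit below has unbounded fan-in and depth at most an absolute constant. Its size counts inputs, gates and wires. Incrementing an $m$-bit counter and comparing two $m$-bit strings both have such circuits of size $O(m^2)$.

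A *ReLU circuit* is an acyclic network of constant depth with half-integer coefficients. Each unit applies $\sigma$ to an affine function of inputs and earlier units, and the outputs are signed sums of units. Its *cost* is the number of inputs, units and outputs plus the sum of squared coefficients. A value $a$ can be carried through a layer as $(\sigma(a),\sigma(-a))$. Hence a ReLU circuit of cost $c$ is a layered network, of any sufficiently large constant depth, with half-integer parameters and with width and squared norm $O(c)$.

### A.1 Stack Machines as ReLU Networks

A *stack machine* has bit registers, initially zero, and bit stacks, initially empty. In each step, a fixed Boolean circuit reads the input bits, the registers, the top bit of each stack, and whether each stack is empty. It outputs new register values and one command for each stack: push 0, push 1, pop, or idle. The size of the machine is the size of this circuit.

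Following [8], encode a stack $b_1,\dots,b_H$, with $b_1$ on top, by
$$\xi=\sum_{i=1}^H(2b_i+1)4^{-i}\in[0,1).$$
This is a multiple of $2^{-2H}$. A configuration is encoded by its registers and stack codes.

**Lemma 8.** *For a stack machine of size $c$, a ReLU circuit of cost $O(c)$ maps each encoded configuration and vector of input bits to the next encoded configuration.*

**Proof.** The top bit is $b=\operatorname{clip}(4\xi-2)$, and the indicator of a nonempty stack is $e=\operatorname{clip}(4\xi)$. Write the Boolean circuit with NOR gates, each of which is a unit $\sigma(1-\sum_ia_i)$.

Pushing a bit $a$ gives the code $\sigma\big(\tfrac12\sigma(\tfrac12\xi+a+\tfrac12)\big)$. Popping gives $\sigma(4\xi-2b-e)$, and idling gives $\xi$. These four candidates $\xi_1,\dots,\xi_4$ lie in $[0,1]$. If $o_1,\dots,o_4$ are the indicators of the four commands, the next code is $\sum_i\sigma(\xi_i+o_i-1)$. Each stack thus adds $O(1)$ to the cost. ∎

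### A.2 Running a Hypercube Program on Stacks

Fix $m$ with $2N\le2^m<4N$. A *hypercube program* acts on cells $0,\dots,2^m-1$, each holding a word of $\rho$ bits. Initially, cell $j-1$ holds the input word of position $j\in[N]$, and the remaining cells hold zero.

A step specifies a bit position $\beta$ and a Boolean circuit $\phi$. For every pair $i<i'$ differing only in bit $\beta$, it replaces the words $(a_i,a_{i'})$ by $\phi(i,a_i,a_{i'})$. The output for position $j$ is the final word in cell $j-1$. We write $T\ge1$ for the number of steps, and $V\ge\rho+m^2$ for a bound on the circuit sizes.

**Lemma 9.** *Let $P$ be a power of two with $160T\le P\le2^m$, and put $H=2^m/P$. Let $0\le K_0\le N/4$ and $1\le J\le\lceil N/2\rceil$ be integers. There is a stack machine of size $O(PTV)$, with stack heights at most $H$, that behaves as follows.*

*Suppose it receives the input word of position $j$ in step $K_0+j$, and arbitrary bits in other steps. Then for each $j\le J$, its output registers hold the output for position $j$ after step $2N-1-j$. They are zero before step $2N-1-J$.*

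**Proof.** An *item* is a word together with its cell index. A *list* consists of $\rho+m$ stacks operated together, so that a whole item is pushed or popped in one step. We keep lists $A_0,\dots,A_{P-1}$, each with its own constant number of scratch lists and stacks. Between hypercube steps, $A_a$ holds cells $aH,\dots,(a+1)H-1$ in order, with the largest index on top.

The machine follows a fixed schedule of *passes*. A pass repeats one operation on a constant number of lists during a prescribed interval of steps. It is enabled by comparing a global step counter with the endpoints of that interval. Passes that run at the same time use disjoint lists.

*Loading.* In step $K_0+j$, push the input word onto $A_{\lfloor(j-1)/H\rfloor}$. This takes one pass per list. In the next $H$ steps, fill all incomplete lists with zero words, in parallel. The index of each new item is given by the list number and a counter of pushes onto that list.

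*A step with $2^\beta\ge H$.* Paired cells lie at equal heights in two different lists. Pop both lists together, apply $\phi$, and push the results onto scratch lists. Then move the items back, which restores their order. Treating all pairs of lists in parallel takes $2H$ steps.

*A step with $2^\beta<H$.* Paired cells lie in the same list $A$. Run the following four passes for all lists in parallel.

1. Pop each item of $A$, and let $b$ be bit $\beta$ of its index. Push the item onto a scratch list $E_b$, and push $b$ onto a routing stack.
2. Pop $E_0$ and $E_1$ together, apply $\phi$, and push the results onto $E_0'$ and $E_1'$.
3. Move $E_0'$ back onto $E_0$, and $E_1'$ back onto $E_1$.
4. Repeatedly pop a bit $b$ from the routing stack and move the top item of $E_b$ onto $A$.

After pass 1, the map $i\mapsto i+2^\beta$ is an increasing bijection from the indices in $E_0$ to those in $E_1$. Both lists are ordered by index, so pass 2 processes the correct pairs. Pass 3 undoes the reversal caused by pass 2, and pass 4 undoes the movements of pass 1. The total time is $3H$.

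*Output.* In $H$ steps, discard all items with index at least $J$, in parallel across lists. These items are at the tops of their lists. Since $H<4N/P$, the number of steps used so far is at most
$$K_0+N+(3T+2)H\le\frac{5N}4+\frac{20TN}P\le\frac{11N}8\le2N-2-J.$$
The last inequality holds because $160\le P<4N$ forces $N>40$. For $j=J,J-1,\dots,1$, pop cell $j-1$ into the output registers in step $2N-1-j$. It is then the top item of its list, so this takes at most one pass per list.

*Size.* There are $O(PT)$ passes, each with its own circuit of size $O(V)$. Every push command, pop command and output bit is an OR of contributions from enabled passes. A stack that receives no command idles. The combined circuit has constant depth and size $O(PTV)$. ∎

### A.3 Retrieval as a Hypercube Program

The next lemma is the sorting approach to simultaneous reads [11], in the form we need.

**Lemma 10.** *Suppose each position holds a record of $\rho$ bits containing a key and an address, each of $d_e$ bits. The keys are distinct, and each address equals some key. There is a hypercube program, with $T=O(m^2)$ and $V=O(\rho+m^2)$, in which every position simultaneously copies a prescribed field of the addressed record into a prescribed field of its own record.*

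**Proof.** Extend the words by $O(\rho+m)$ auxiliary bits. Bitonic sorting [10] sorts the cells by any $O(m)$-bit field in $m(m+1)/2$ hypercube steps. For $a=1,\dots,m$ and $\beta=a-1,\dots,0$, it orders each pair along bit $\beta$. The order is increasing if bit $a$ of the index is zero, and decreasing otherwise, with bit $m$ taken to be zero. Each step has circuit size $O(\rho+m^2)$.

Begin with a step along bit $m-1$. For $i<N$, it marks cell $i$ as a *request* with tag $(0,\text{address},1)$. It places a copy of the record in cell $i+2^{m-1}$, marked as an *entry* with tag $(0,\text{key},0)$. All other cells get the all-ones tag. Every word also stores its present cell index as its *home*.

Sort by tag. The last entry preceding any request is now the entry whose key equals that request's address.

To deliver it, give each cell two fields, $\mathrm{pre}$ and $\mathrm{tot}$. Both start as the cell's record if it holds an entry, and as $\bot$ otherwise. Define $a*b=b$ if $b\ne\bot$, and $a*\bot=a$. For $\beta=0,\dots,m-1$, update each pair $i<i'$ simultaneously by
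$$\mathrm{pre}_{i'}\leftarrow\mathrm{tot}_i*\mathrm{pre}_{i'},\qquad \mathrm{tot}_i,\mathrm{tot}_{i'}\leftarrow\mathrm{tot}_i*\mathrm{tot}_{i'}.$$
Consider the aligned block of $2^{\beta+1}$ cells containing $i$. By induction, after step $\beta$ the field $\mathrm{tot}_i$ is the last entry in this block, and $\mathrm{pre}_i$ is its last entry at or before $i$. At the end, each request holds the addressed record in $\mathrm{pre}$.

Sort by home to return every word to its cell. A final step copies the prescribed field and clears the auxiliary bits and the cells $i\ge N$. In particular, these programs can be concatenated. ∎

### A.4 Proof of Theorem 3

We use only the last two recurrent layers. Any earlier layers are set to zero, which is harmless because every layer receives $z_i$. All implicit constants below are independent of $C$, which is chosen last.

**Step 1: Encoding tokens by bits.** Put $A=\lceil r_x\rceil$. Let $\Delta\le1$ be the largest power of two satisfying the first inequality below, put $Q=2A/\Delta$, and let $\eta\le1/2$ be the largest power of two satisfying the second:
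$$r_ar_w\sqrt{qd}\,\Delta\le\tfrac12\sqrt{\varepsilon_{\rm 2NN}},\qquad m_g(qdQ+1)\,\eta\le\tfrac12\sqrt{\varepsilon_{\rm 2NN}}.\tag{3}$$
Both $Q$ and $1/\eta$ are $\Lambda^{O(1)}$. Let $K$ be the least integer with $2^K\ge\max\{Nd/(\Delta\delta),1/\eta\}$. Then $K=O(\log(N/\delta))$, so $K\le p$ and $K+1\le N/4$ when $C$ is large.

For an offset $\nu\in\{0,\dots,\Delta2^K-1\}$, define thresholds
$$\theta_\mu=-A+(\mu-1)\Delta+\nu2^{-K},\qquad\mu\in[Q].$$
Call a prompt *good* if none of its $Nd$ token coordinates lies in $\bigcup_\mu(\theta_\mu,\theta_\mu+2^{-K})$. These unions are disjoint for different offsets. By averaging, some offset makes a prompt good with probability at least $1-Nd/(\Delta2^K)\ge1-\delta$. Fix this offset, and consider from now on a good prompt with $\max_i\|x_i\|\le r_x$.

The code of a coordinate $x$ consists of the bits $c_\mu=\mathbf 1[x>\theta_\mu]$. It satisfies
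$$\Big|x-\Big(-A+\Delta\sum_\mu c_\mu\Big)\Big|\le\Delta.\tag{4}$$

**Step 2: Computing the bits with small weights.** We spread the required gain of $2^K$ over $K$ time steps. Write a threshold as $\theta=\lfloor\theta\rfloor+f$, where $f=\sum_{a=1}^Kb_a2^{-a}$ and $b_a\in\{0,1\}$. For each threshold and each token coordinate, use state coordinates with simultaneous updates
$$\zeta_0\leftarrow\operatorname{clip}(x-\lfloor\theta\rfloor),\qquad \zeta_a\leftarrow\operatorname{clip}(2\zeta_{a-1}-b_a)\quad(1\le a\le K).$$
For $b\in\{0,1\}$ and all real $v$, we have $\operatorname{clip}(2\operatorname{clip}(v)-b)=\operatorname{clip}(2v-b)$. A value $v$ in $\zeta_0$ therefore reaches $\zeta_K$ as $\operatorname{clip}(2^K(v-f))$, exactly $K$ steps later.

On a good prompt, $v\le f$ if $x\le\theta$, and $v\ge f+2^{-K}$ if $x>\theta$. Rounding preserves both inequalities, since $p\ge K$. So the correct bit arrives in $\zeta_K$. Until the first token arrives, $\zeta_K$ is zero.

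The key of position $i$ is the bit string $\operatorname{clip}(\lceil\sqrt{d_e}\rceil\omega_i)$. These keys are distinct. Applying the same map to $\omega_{t_{il}}$ gives the key of $\pi_l(i)$. Pass these bits through shift registers of length $K+1$. All bits derived from an input in step $\tau$ are then available in step $\tau+K+1$.

Finally, add coordinates with updates $e_0\leftarrow1$ and $e_a\leftarrow e_{a-1}/2$ for $1\le a\le\log_2(1/\eta)$. The last one, denoted $e_*$, equals $\eta$ from step $K+1$ onward. The updates in this step form a ReLU circuit of cost $\Lambda^{O(1)}$.

**Step 3: Retrieval.** The record of position $j$ contains its key, its token code, and a constant bit $1$. For each $l\in[q]$ it also contains a fixed address, a working address and an answer field. Both addresses start as the key of $\pi_l(j)$.

Suppose that the working address at every $j$ is the key of $\pi_l^a(j)$. Apply Lemma 10 with this address. Copying the addressed record's working address changes $a$ to $2a$. Copying its fixed address changes $a$ to $a+1$. At most $2\log_2k$ applications reach $a=k$, and one more copies the token code into the answer field.

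Doing this for each $l$ gives a program with $T=O(q\log(2k)\log^2N)$ and $V=\Lambda^{O(1)}$. Apply Lemma 9 with $K_0=K+1$, $J=\lceil N/2\rceil$, and $P$ the least power of two such that
$$P\ge\max\{160T,\ 2^{m+1}/p\}.$$
For large $C$ we have $P\le2^m$. Also $2H\le p$, so rounding does not alter the stack codes.

Combine this machine with Step 2 using Lemma 8. The result is a ReLU circuit $F(\chi,z)$ of cost $\Lambda^{O(1)}(1+N/p)$. Starting from $\chi_0=0$, iterate $\operatorname{rd}_pF$ on the input sequence
$$z_1,\dots,z_{N-1},z_N,z_{N-1},\dots,z_2,$$
and let $\chi_\tau$ be the state after $\tau$ steps. The stack machine receives genuine bits in every step, and all coordinates of $\chi_\tau$ lie in $[0,1]$. The output registers of $\chi_{2N-1-j}$ contain the final record of position $j$ when $j\le J$, and are zero when $J<j<N$.

**Step 4: Folding the computation into two layers.** In the first layer take $f^\rightarrow(h,z)=F(h,z)-h$. Its forward state at position $i$ is $\chi_{i-1}$. In the second layer take
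$$f^\leftarrow(h,v_i)=F\big(h+\sigma(\chi_{i-1}-e_0(h)\mathbf 1),\ z_i\big)-h,$$
where $e_0(h)$ is the coordinate $e_0$ of $h$. Both $\chi_{i-1}$ and $z_i$ are part of $v_i$.

At $i=N$ we have $h=0$, so the first argument of $F$ is $\chi_{N-1}$. In later steps $e_0(h)=1$, so that argument is $h$. Consequently,
$$h_j^\leftarrow=\chi_{2N-1-j}\qquad(j<N).$$
The projections have no effect, because at most $B$ coordinates are used, each lies in $[0,1]$, and $r_h\ge\sqrt B$.

Thus the output registers of the second layer's backward state hold the correct record for $j\le\lceil N/2\rceil$, and zero at all other positions. Build the mirror image from the first layer's backward state and the second layer's forward state, with $J=\lfloor N/2\rfloor$. Records are addressed by key, so reversing the reading order does not affect retrieval. At each position, exactly one of the two directions now has nonzero output registers, and they hold the correct record.

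**Step 5: Readout.** For each direction and each output bit $c$, compute $\sigma(e_*+c-1)$. This equals $\eta c$ in the direction holding the record, and zero in the other. Adding the two directions gives $(\eta\mathbf c,\eta)$, where $\mathbf c\in\{0,1\}^{qdQ}$ contains the retrieved codes and the last coordinate comes from the constant bit.

Substitute the affine decoder from (4) into $\hat g$, and absorb the magnitudes of the output weights into the hidden units. This gives
$$\sum_{a=1}^{m_g}\pm\,\sigma\big(\langle\alpha_a,\mathbf c\rangle+\alpha_{a0}\big),$$
with coefficients of magnitude $\Lambda^{O(1)}$. Round each coefficient to a multiple of $\eta$. The resulting function is a network in $(\eta\mathbf c,\eta)$ with integer weights and cost $\Lambda^{O(1)}$.

The function $\hat g$ is $r_ar_w$-Lipschitz. By (3) and (4), decoding and rounding each change the output by at most $\frac12\sqrt{\varepsilon_{\rm 2NN}}$. Assumption 2 then gives $|\hat y_j-y_j|\le2\sqrt{\varepsilon_{\rm 2NN}}$ for every $j$. The width and squared norm are $\Lambda^{O(1)}(1+N/p)$, which is at most $B$ for large $C$. ∎

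### A.5 Proof of Theorem 4

Apply Markov's inequality with moment $3\log(nN)$ for the tokens and $2\log(nN)$ for the labels. With probability at least $1-2/\sqrt n$, all training tokens have norm at most $r_x$, and all training labels lie in $[-Y,Y]$. We work on this event.

Apply Theorem 3 to the empirical distribution of the prompts. Since $\delta<1/n$, the resulting network has squared error at most $4\varepsilon_{\rm 2NN}\le\varepsilon$ on every training prompt. It is therefore feasible in (1), and
$$\|\hat\Theta\|^2\le B,\qquad\hat R_n(\hat\Theta)\le2\varepsilon.$$
Truncating predictions at $Y$ cannot increase this empirical risk.

Let $\mathcal F$ be the set of functions computed by grid networks with $\|\Theta\|^2\le B$. Each such network has at most $M=\lceil B/\gamma^2\rceil$ nonzero parameters, and each of these takes one of at most $2\sqrt M$ values. Inactive units and state coordinates are identically zero and can be deleted. So every function in $\mathcal F$ is realized in one fixed architecture of width $2M$. That architecture has $O(M(M+D))$ parameters, where $D=d+(q+1)d_e$. Counting the locations and values of the nonzero parameters gives
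$$\log|\mathcal F|=O\big(M\log(M+D)\big)\le\Lambda^{O(1)}(1+N/p).$$

For a fixed function, the loss $\ell\ge0$ of the truncated prediction satisfies $\mathbb E\ell^2=O(1+Y^4)\le\Lambda^{O(1)}$. Chernoff's method and the inequality $e^{-a}\le1-a+a^2/2$ for $a\ge0$ yield
$$\mathbb P\Big(\frac1n\sum_{i=1}^n\ell_i\le\mathbb E\ell-t\Big)\le\exp\Big(-\frac{nt^2}{2\,\mathbb E\ell^2}\Big).$$
A union bound over $\mathcal F$, with total failure probability $1/n$, proves the theorem.

If $p=\infty$ and $r_h=\sqrt B$, every function in $\mathcal F$ satisfies $|\hat y_j|\le(1+\sqrt B)^{L_y}(1+2r_h+\|z_j\|)$. Hence $\mathbb E\ell^2\le\Lambda^{O(1)}$ without truncation, and the same proof applies. ∎

## B Proofs of Section 4

### B.1 Proof of Proposition 5

Write $S=S(\Theta)$, and let $G_t=\langle u,x_t\rangle$, which are independent standard Gaussians. We may assume $S\le N$. In each case we bound the number of possible sign vectors of the predictions and apply Lemma 11 of Appendix C. Truncation does not change these signs.

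**Case (a).** Fix $j$ and condition on $x_j$. For $t\ne j$, let $\Phi_t$ be the prediction at $j$ when $t_j$ is set to $t$. The corresponding label is $G_t$.

In a one-layer RNN, the two states at $j$ do not depend on $t_j$. Thus all the $\Phi_t$ are evaluations of the readout on affine functions of one vector, which consists of at most $S$ active state coordinates. By Lemma 12, their sign vector lies in a fixed set of log-cardinality $O(S\log N)$. Averaging over $t_j$ and $j$, Lemma 11 gives
$$R(\Theta)\ge\frac12-O\Big(\frac1N+\sqrt{\frac{S\log N}N}\Big).$$

**Case (b).** Split $[N]$ into twenty intervals of length at most $N/20+1$. Fix one interval $I$, and condition on $(z_j)_{j\in I}$.

By induction over the layers, the predictions on $I$ are determined by the forward states at its left endpoint and the backward states at its right endpoint. Together these have at most $S$ active coordinates. Each is a multiple of $2^{-p}$ in $[-N,N]$. The set of possible prediction vectors therefore has log-cardinality $O(S(p+\log N))$.

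Let $M_I$ be the number of distinct values outside $I$ among $(t_j)_{j\in I}$. For each such value, choose one position of $I$ that points to it. The labels at the chosen positions are conditionally independent standard Gaussians, so Lemma 11 applies to them.

A pointer falls in $I$ or coincides with another pointer of $I$ with probability at most $2|I|/N$. Hence $\mathbb EM_I\ge|I|(1-2|I|/N)$. Summing over the intervals gives
$$R(\Theta)\ge0.45-O\Big(\frac1N+\sqrt{\frac{S(p+\log N)}N}\Big).$$

**Case (c).** Fix distinct $i,j$, and condition on $t_j=i$, $x_i$ and $x_j$. For $t\notin\{i,j\}$, let $\Phi_t$ be the prediction at $j$ when $t_i=t$. The label is $G_t$. For each active head, with matrix $W$, define
$$\theta'=\sum_{l\ne i}e^{\langle z_j,Wz_l\rangle}z_l,\qquad\theta''=\sum_{l\ne i}e^{\langle z_j,Wz_l\rangle}.$$
Neither sum depends on $t_i$. The head outputs $(\theta'+a_t)/(\theta''+b_t)$, where the vector $a_t$ and the number $b_t>0$ are fixed by the conditioning.

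Over all heads there are $O(S\log N)$ such real variables. After passing to a common denominator, the readout's input is a ratio of polynomials of degree at most $S$ in these variables. Lemma 12 bounds the log-number of sign vectors by $O(S\log^2N)$. Averaging over $t_i$, $t_j$ and $j$ gives
$$R(\Theta)\ge\frac12-O\Big(\frac1N+\sqrt{\frac{S\log^2N}N}\Big).$$

In each case, the right-hand side is at least $0.4$ when $S<cS_*$, $c$ is small, and $N$ is large. ∎

### B.2 Proof of Theorem 6

If $w<2n$, every network has $S(\Theta)=O(n)$, and Proposition 5 gives the result. Assume $w\ge2n$. We construct a feasible network of small norm that memorizes labels by position.

Let $s_i=\sqrt{d_e}\,\omega_i\in\{\pm1\}^{d_e}$. We first supply the readout at position $j$ with a vector $v_j$ such that
$$\big|\langle s_i,v_j\rangle-\lambda\langle\omega_i,\omega_j\rangle\big|\le1\quad\text{for all }i.\tag{5}$$
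For an RNN, set all transitions to zero and take $v_j=\omega_j$, with $\lambda=\sqrt{d_e}$.

For a Transformer, take $\lambda=\sqrt{dd_e}$ and use one head. Its matrix is $\lceil4\log N\rceil$ times the identity on the position block, and zero elsewhere. Let $v_j$ be the position block of its output. By Assumption 3, the head puts total weight at most $1/N$ on positions other than $j$. The left side of (5) is then at most $2\lambda/N\le1$. This head has squared norm $O(\log^3N)$.

Since $N\le2^{d_e}$, we have $\lambda\ge8$ for large $N$. With $\theta=\lceil\lambda/2\rceil+1$, inequality (5) implies
$$\sigma(\langle s_i,v_j\rangle-\theta)-\sigma(\langle s_i,v_j\rangle-\theta-1)=\mathbf 1[i=j].$$
Include this pair of units for each position that is labelled in exactly one training example. Weight the pair by that label, rounded to the nearest multiple of $\gamma$. Any further readout layers carry the sum using two units each.

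Each training label is standard Gaussian and independent of the labelled positions. A given example shares its position with another with probability at most $n/N$. By Markov's inequality, with probability at least $0.9$ both of the following hold:

- the sum of all squared training labels is at most $20n$;
- the sum of squared labels over examples with a shared position is at most $20n^2/N$.

On this event, and for large $N$, our network has empirical risk at most
$$\gamma^2/4+20n/N\le\gamma^2/2\le\varepsilon.$$
It is therefore feasible in (1). Its squared norm is $O(n\log N)$, plus $O(\log^3N)$ in case (c). By minimality and (2), the same bounds hold for $S(\hat\Theta)$. For small $c'$ this gives $S(\hat\Theta)<cS_*$, and Proposition 5 yields $R(\hat\Theta)\ge0.4$. ∎

## C Auxiliary Lemmas

**Lemma 11.** *Let $G\sim\mathcal N(0,I_M)$, and let $\Phi$ be any random vector in $\mathbb R^M$ on the same probability space. Put $s_t=1$ if $\Phi_t>0$, and $s_t=-1$ otherwise. If $s$ always lies in a fixed set $\mathcal S$, then*
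$$\mathbb E\|\Phi-G\|^2\ge\frac M2-\sqrt{\tfrac32M\log|\mathcal S|}.$$

**Proof.** For each $t$,
$$(\Phi_t-G_t)^2\ge G_t^2\,\mathbf 1[s_tG_t<0]=\tfrac12\big(G_t^2-s_tG_t|G_t|\big).$$
Given the magnitudes $|G_t|$, the signs of the $G_t$ are independent and uniform. The maximal inequality for Rademacher sums and Jensen's inequality give
$$\mathbb E\max_{s\in\mathcal S}\sum_ts_tG_t|G_t|\le\mathbb E\sqrt{2\log|\mathcal S|\sum_tG_t^4}\le\sqrt{6M\log|\mathcal S|}.$$
Summing the first inequality over $t$ proves the claim. ∎

The last lemma is the layer-by-layer counting argument of [18].

**Lemma 12.** *Let $f$ be a ReLU network of depth $L_y$ with at most $U$ units, including its output. For $t\in[M]$, let $\psi_t$ be a vector of polynomials and $\kappa_t$ a polynomial in $\theta\in\mathbb R^r$, all of degree at most $D\ge1$. On the set where every $\kappa_t$ is positive, the vector $\big(f(\psi_t(\theta)/\kappa_t(\theta))\big)_{t\in[M]}$ has at most $(50DMU)^{rL_y}$ sign patterns.*

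**Proof.** The case $r=0$ is trivial. We use Warren's bound in the form given in [17]: any $a\ge r\ge1$ polynomials of degree at most $D$ in $r$ variables have at most $(8eDa/r)^r$ sign vectors in $\{-1,0,1\}^a$. Adding $r$ constant polynomials shows that $(50Da)^r$ is a valid bound for every $a\ge1$.

Fix the signs of all preactivations in the first $l$ layers, on all $M$ inputs. Each preactivation in layer $l+1$ is then a fixed affine function of $\psi_t/\kappa_t$. Multiplying it by $\kappa_t$ preserves its sign and gives a polynomial of degree at most $D$. There are at most $MU$ such polynomials. Each layer therefore multiplies the number of patterns by at most $(50DMU)^r$. ∎
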